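# Outlier Correction for Unknown ReLU Generators: Exact Recovery in Polynomial Time up to Rank $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times n$ matrix $M$ of rank $r$ from $\mathrm{ReLU}(M)+S$, where $S$ contains adversarial outliers in every row and column. This is outlier correction for a one-layer generative model whose weights and latent codes are both unknown. For Gaussian factors and $2\le r\le c\sqrt n$, we give a polynomial-time algorithm that recovers all of $M$ when a constant fraction of each row and column is corrupted. The fraction does not depend on the rank. For ranks at least logarithmic in $n$, the guarantee extends to unknown biases and dense noise. For every fixed rank $r\ge2$, we show that the threshold for the correctable fraction is exactly $1/8$ and that every smaller fraction is correctable in polynomial time. Finally, exceeding rank $\sqrt n$ by a polynomial factor would solve the planted sparse vector problem in a regime where low-degree tests fail.

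## 1 Introduction

Sparse nonnegative data can often be modeled as the positive part of a low-rank matrix. This model appears in representation learning, data compression and matrix completion with censored entries [1–4]. In practice, some recorded entries may also be grossly wrong. Specifically, let the rows of $U\in\mathbb R^{n\times r}$ be latent codes and the rows of $V\in\mathbb R^{n\times r}$ be the weights of $n$ neurons. We observe
$$Y=\sigma(UV^T)+S,\qquad \sigma(t)=\max(t,0),$$
where $S$ has at most $\alpha n$ nonzero entries in each row and column. We ask whether $UV^T$ and $S$ can be recovered efficiently for a constant $\alpha$.

Earlier work treats the two halves of this problem separately. When the weights are known, Mazumdar and Rawat [1] estimate a latent code in the presence of outliers. Yi et al. [5] extend the decoding guarantee of Candès and Tao [6] to known ReLU generators, for a constant fraction of outliers. When the weights are unknown and there are no outliers, [1] gives an approximate estimator, and [2, 3] give practical algorithms. Liu et al. [4] prove uniqueness and local strong convexity for symmetric Gaussian instances with $r\le\frac12\log n$, and ask for a theory that comes closer to what is seen in experiments. To our knowledge, no exact recovery guarantee was available with both unknown weights and outliers.

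Robust principal component analysis does not answer the question. It corrects a constant fraction of randomly placed outliers [7], but the guarantees for adversarial positions require $\alpha=O(1/r)$ [8, 9]. Guarantees for adversarial erasures have the same limitation [10]. The ReLU erases half of the entries, and the erased set is determined by the matrix itself.

In this paper, we remove the effect of this dependence by placing *signed* weights on the visible entries. The weights reproduce the first three Gaussian moments, of orders $0$, $1$ and $2$. We show that the remaining error is nearly orthogonal to every sufficiently flat column space of dimension $r+1$, even one chosen by the adversary. The resulting uniqueness proof has low degree, so it yields a semidefinite program that needs no initialization.

Several ingredients come from earlier work. As in [5, 6], we compare a lower bound on the visible part of a difference of two signals with an upper bound on its restriction to small sets. Turning identifiability proofs into algorithms follows [11, 12], and our flatness condition is a fourth-moment certificate of the kind used in [13–15]. Nonnegative reweighting for matrix completion appears in [16], and matching Gaussian moments with a polynomial on an interval appears in [17].

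Our contributions are: (1) exact polynomial-time recovery with a rank-independent fraction of outliers for $2\le r\le c\sqrt n$, with an extension to biases and noise; (2) the sharp threshold $1/8$ for every fixed rank $r\ge 2$; (3) a reduction giving evidence that the exponent in $\sqrt n$ is optimal for efficient algorithms.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 derives deterministic recovery conditions, which Section 5 verifies for Gaussian generators. Section 6 treats fixed rank, Section 7 treats rank above $\sqrt n$, and Section 8 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The matrix $A_K$ equals $A$ on $K\subseteq[n]^2$ and is zero elsewhere. A set $K$ is *$\alpha$-sparse* if it has at most $\alpha n$ elements in each row and column. A matrix is $\alpha$-sparse if its support is. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. Positive constants $c,C$ may change from line to line.

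## 2 Problem Statement

Let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$, and let $b\in\mathbb R^n$ be a bias vector. The matrix of pre-activations and the observation are
$$M=UV^T+\mathbf 1b^T,\qquad Y=\sigma(M+N)+S. \tag{1}$$
Here $N$ is dense noise and $S$ is $\alpha$-sparse. Both may depend on $U$ and $V$. The algorithm is given $Y$, $r$, $\alpha$ and a bound $\eta\ge\|N\|_F$. It must estimate every entry of $M$, including the negative ones.

An outlier can hide a positive entry, change it, or create a false one. The following definition covers all three cases.

**Definition.** Let $\Omega,O\subseteq[n]^2$. The pair $(Y,O)$ is an *$(\alpha,\eta)$-observation of $M$ on $\Omega$* if some $\alpha$-sparse set $K$ satisfies
$$\Omega\setminus K\subseteq O,\qquad \|(Y-M)_{O\setminus K}\|_F\le\eta. \tag{2}$$

For model (1) we take $O=\{(i,j):Y_{ij}>0\}$ and $K=\operatorname{supp}S$. The sets $\Omega$ and $K$ are unknown to the algorithm.

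**Remarks:** Rank one is not identifiable, even when $b$, $N$ and $S$ vanish. Multiplying all positive $u_i$ by $t>0$ and dividing all positive $v_j$ by $t$ leaves $\sigma(UV^T)$ unchanged.

## 3 Solving the Recovery Problem via Semidefinite Programming

Let $\Pi$ be an orthogonal projection of rank $k$ on $\mathbb R^n$, with diagonal $q$. We call $\Pi$ *$\kappa$-flat* if
$$\|q\|^2\le\frac{\kappa k^2}{n},\qquad \sum_{i,l}\Pi_{il}^4\le\frac{\kappa k^2}{n^2},\qquad \Pi\circ\Pi-\frac{qq^T}{k}\preceq\frac\kappa nI. \tag{3}$$

Put $d=r+1$, and let $D_j$ be the diagonal indicator matrix of $\{i:(i,j)\in O\}$. Our variables are $n\times n$ matrices $L,Q,w,B_0,\dots,B_n$, where $Q$ is symmetric with diagonal $q$. Given constants $\kappa,\gamma$, we impose
$$Q^2=Q,\qquad \operatorname{tr}Q=d,\qquad Q\mathbf 1=\mathbf 1,\qquad QL=L, \tag{C1}$$
$$\|q\|^2\le\frac{\kappa d^2}n,\qquad \sum_{i,k}Q_{ik}^4\le\frac{\kappa d^2}{n^2},\qquad \frac\kappa nI-Q\circ Q+\frac{qq^T}d=B_0B_0^T, \tag{C2}$$
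$$Q(D_j-\gamma I)Q=B_jB_j^T\quad(j\in[n]), \tag{C3}$$
$$w_{ij}^2=w_{ij},\quad \sum_iw_{ij}\le\alpha n,\quad\sum_jw_{ij}\le\alpha n,\quad \sum_{(i,j)\in O}(1-w_{ij})^2(L_{ij}-Y_{ij})^2\le\eta^2. \tag{C4}$$
Thus the columns of $L$ lie in a flat subspace, and $L$ fits the visible data outside a sparse set marked by $w$.

A *degree-8 pseudo-expectation* for this system is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $8$. It satisfies $\tilde{\mathbb E}1=1$ and
$$\tilde{\mathbb E}p^2\ge0,\qquad \tilde{\mathbb E}[ph]=0,\qquad \tilde{\mathbb E}[p^2g]\ge0$$
for every polynomial $p$, equality constraint $h=0$ and inequality constraint $g\ge0$, within the degree bound. These conditions form a semidefinite program of size $n^{O(1)}$.

> **Algorithm 1.** *Input:* $Y,O,r,\alpha,\eta$. *Parameters:* $\kappa,\gamma$.
> Find a degree-8 pseudo-expectation $\tilde{\mathbb E}$ for (C1)–(C4).
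> *Output:* $\hat M=\tilde{\mathbb E}L$.

**Remarks:** We state guarantees for exact solutions of the program. For numerical solution, add the constraint that the sum of squares of all variables is at most $n^C$. The true solution in Theorem 4 satisfies this with high probability. Our proof combines polynomially many constraints, with coefficients polynomially bounded in $n$, $\eta$ and $\|Y\|_F$. The ellipsoid method therefore achieves additional error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Rounding the input is accounted for by $\eta$ in (2).

## 4 Performance Analysis: Deterministic Recovery Conditions

### 4.1 Preliminaries

For a matrix or vector $F$ of polynomials of degree at most $4$, put $\|F\|_\sim=(\tilde{\mathbb E}\|F\|_F^2)^{1/2}$. This seminorm comes from a positive semidefinite bilinear form. It therefore obeys the triangle and Cauchy–Schwarz inequalities, and $\|\tilde{\mathbb E}F\|_F\le\|F\|_\sim$.

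We write $\equiv$ for equality modulo the equality constraints. We also use Lagrange's identity, by which $\|x\|^2\|y\|^2-\langle x,y\rangle^2$ is a sum of squares. Every identity below has degree at most $8$.

The first lemma says that vectors in a flat subspace have little mass on small sets.

**Lemma 1.** *Let $\Pi$ be the variable $Q$ or a fixed $\kappa$-flat projection. Let $z,m$ be vectors of polynomials of degree at most $1$ such that $\Pi z\equiv z$, $m_i^2\equiv m_i$ and $\tilde{\mathbb E}[\|m\|^2\|z\|^2]\le\beta n\|z\|_\sim^2$. Then*
$$\|m\circ z\|_\sim^2\le2\sqrt{\kappa\beta}\,\|z\|_\sim^2.$$
*For fixed $\Pi$, the same holds for numerical vectors and ordinary norms.*

*Proof.* Let $k$ be the prescribed rank of $\Pi$ and $q$ its diagonal. Set $s=\langle m,q\rangle/k$ and $H=\Pi\operatorname{diag}(m)\Pi-s\Pi$. Expanding gives
$$\|m\circ z\|^2\equiv\langle z,Hz\rangle+\langle z,sz\rangle,\qquad \|H\|_F^2\equiv m^T(\Pi\circ\Pi-qq^T/k)m.$$
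By Lagrange's identity and the last condition in (3),
$$\|Hz\|_\sim^2\le\tilde{\mathbb E}[\|H\|_F^2\|z\|^2]\le\frac\kappa n\tilde{\mathbb E}[\|m\|^2\|z\|^2]\le\kappa\beta\|z\|_\sim^2.$$
Similarly, the first condition in (3) gives
$$\|sz\|_\sim^2\le k^{-2}\tilde{\mathbb E}[\|q\|^2\|m\|^2\|z\|^2]\le\kappa\beta\|z\|_\sim^2.$$
Cauchy–Schwarz completes the proof. ∎

### 4.2 Recovery via Signed Weights

Assume that $[U\ \mathbf 1]$ and $V$ have full column rank. Let $P$ and $R$ be the orthogonal projections onto their column spaces. Fix $\kappa,\lambda\ge1$ and $\gamma\in(0,1)$, and put $\theta=\sqrt\gamma/4$. We consider three conditions on $U,V,\Omega$.

**(A1)** The projections $P$ and $R$ are $\kappa$-flat.

**(A2)** For every $j$ and every $z$ in the range of $P$, we have $\sum_{i:(i,j)\in\Omega}z_i^2\ge2\gamma\|z\|^2$.

**(A3)** There is a matrix $\Lambda$, supported on $\Omega$ and with $|\Lambda_{ij}|\le\lambda$, such that the following holds. Let $\Phi=\Lambda-\mathbf 1\mathbf 1^T$, and let $\Phi_i$ be the diagonal matrix formed from row $i$ of $\Phi$. Then
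$$\max_i\|R\Phi_iR\|\le\theta,\qquad \frac{\kappa d^2}{n^2}\sum_{i,k}\|R\Phi_i\Phi_kR\|^4\le\theta^8.$$

The weights $\Lambda$ are used only in the analysis.

**Theorem 2.** *Suppose that (A1)–(A3) hold and $2\sqrt{2\kappa\alpha}\le\gamma/(14\lambda)^2$. For every $b$ and every $(\alpha,\eta)$-observation of $M$ on $\Omega$, the program in Algorithm 1 is feasible, and each of its solutions satisfies*
$$\|\hat M-M\|_F\le28\lambda\eta/\sqrt\gamma.$$

The main step is the next lemma. It does not require $Q$ to be close to $P$.

**Lemma 3.** *Assume (A3). Let $X$ be a matrix of polynomials of degree at most $1$ whose rows satisfy $Rx_i=x_i$. Then $\|Q(\Phi\circ X)\|_\sim\le\theta\|X\|_\sim$.*

*Proof.* Put $F_{ik}=R\Phi_i\Phi_kR$, $f_{ik}=\|F_{ik}\|$ and $y_i=\sum_kQ_{ik}F_{ik}x_k$. Row $i$ of $\Phi\circ X$ is $\Phi_ix_i$, and $Q^2\equiv Q$. Hence
$$\|Q(\Phi\circ X)\|_F^2\equiv\sum_{i,k}Q_{ik}\,x_i^TF_{ik}x_k=\sum_i\langle x_i,y_i\rangle. \tag{4}$$
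Write $y_i=\sum_k(Q_{ik}f_{ik})(F_{ik}x_k/f_{ik})$, omitting terms with $f_{ik}=0$. Each $F_{ik}/f_{ik}$ is a fixed contraction, so $\|x_k\|^2-\|F_{ik}x_k/f_{ik}\|^2$ is a sum of squares. Lagrange's identity gives
$$\tilde{\mathbb E}\sum_i\|y_i\|^2\le\tilde{\mathbb E}\Big[\|X\|_F^2\sum_{i,k}Q_{ik}^2f_{ik}^2\Big].$$

Let $a=\kappa d^2/n^2$ and $t=\theta^4/a$. The polynomial $tQ_{ik}^4+f_{ik}^4/t-2Q_{ik}^2f_{ik}^2$ is a square. Moreover, $\sum Q_{ik}^4\le a$ by (C2), and $\sum f_{ik}^4\le\theta^8/a$ by (A3). The last display is therefore at most $\theta^4\|X\|_\sim^2$. Applying Cauchy–Schwarz to (4) gives $\|Q(\Phi\circ X)\|_\sim^2\le\theta^2\|X\|_\sim^2$. ∎

*Proof (of Theorem 2).* Let $K$ be as in (2).

**Feasibility.** Take $L=M$, $Q=P$, and let $w$ be the indicator of $K$. Then (C1) and (C4) hold, and (A1) supplies $B_0$. For $z$ in the range of $P$, condition (A2) and Lemma 1 give
$$z^TD_jz\ge(2\gamma-2\sqrt{\kappa\alpha})\|z\|^2\ge\gamma\|z\|^2.$$
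This supplies $B_j$.

**Decomposition of the error.** Let $\tilde{\mathbb E}$ be any solution, and put
$$\Delta=L-M,\qquad X=-(I-Q)UV^T,\qquad Z=\Delta-X.$$
These matrices have degree $1$, and the rows of $X$ lie in the range of $R$. By (C1), we have $X\equiv(I-Q)\Delta$. Consequently $QX\equiv0$, $QZ\equiv Z$ and $\langle X,Z\rangle\equiv0$. Define
$$e=\|\Delta_{O\cup K}\|_\sim,\qquad E=\|X\|_\sim+\|Z\|_\sim.$$

**Upper bound on the visible error.** Let $m_{ij}=1$ on $K$ and $m_{ij}=w_{ij}$ elsewhere. By (C4), Lemma 1 applies with $\beta=2\alpha$ to each column of $Z$, using $\Pi=Q$. It also applies to each row of $X$, using $\Pi=R$. Thus
$$\|m\circ\Delta\|_\sim\le\big(2\sqrt{2\kappa\alpha}\big)^{1/2}E\le\frac{\sqrt\gamma}{14\lambda}E.$$
The entries $(1-m_{ij})\Delta_{ij}$ vanish on $K$. On $O\setminus K$ they equal
$$(1-w_{ij})(L_{ij}-Y_{ij})+(1-w_{ij})(Y_{ij}-M_{ij}).$$
The first array has seminorm at most $\eta$ by (C4). So does the second, by (2) and $\tilde{\mathbb E}(1-w_{ij})^2=1-\tilde{\mathbb E}w_{ij}^2\le1$. Hence
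$$e\le2\eta+\frac{\sqrt\gamma}{14\lambda}E. \tag{5}$$

**Lower bound on the visible error.** Applying (C3) to the columns of $Z$ gives
$$\sqrt\gamma\,\|Z\|_\sim\le\|Z_O\|_\sim\le e+\|X\|_\sim. \tag{6}$$
Next, test $\Delta$ against $\Lambda\circ X=X+\Phi\circ X$:
$$\langle\Lambda\circ X,\Delta\rangle\equiv\|X\|_F^2+\sum_ix_i^TR\Phi_iRx_i+\langle Q(\Phi\circ X),Z\rangle.$$
Since $\Lambda$ is supported on $\Omega\subseteq O\cup K$, the pseudo-expectation of the left side is at most $\lambda e\|X\|_\sim$. By (A3) and Lemma 3, that of the right side is at least $(1-\theta)\|X\|_\sim^2-\theta\|X\|_\sim\|Z\|_\sim$. Together with (6), this yields
$$\tfrac34\|X\|_\sim\le\lambda e+\theta\|Z\|_\sim\le\lambda e+\tfrac14(e+\|X\|_\sim).$$
Therefore $\|X\|_\sim\le3\lambda e$, and (6) gives $E\le7\lambda e/\sqrt\gamma$.

Substituting (5), we obtain $E\le14\lambda\eta/\sqrt\gamma+E/2$. The theorem follows from $\|\hat M-M\|_F\le\|\Delta\|_\sim\le E$. ∎

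## 5 Recovery Guarantees for Gaussian Generators of Growing Rank

From now on, the entries of $U$ and $V$ are independent $\mathcal N(0,1)$ variables.

**Theorem 4 (main theorem).**

*(a) There are absolute constants $\alpha_0,c>0$ and a polynomial-time algorithm with the following property. If $2\le r\le c\sqrt n$, then with high probability the algorithm recovers $UV^T$ from $\sigma(UV^T)+S$ simultaneously for every $\alpha_0$-sparse $S$.*

*(b) For every $\tau>0$, there are $\alpha_0,c,C>0$, depending only on $\tau$, such that the following holds with high probability when $C\log n\le r\le c\sqrt n$. For every $\alpha_0$-sparse $S$ and all $b,N$ with $|b_j|,|N_{ij}|\le\tau\sqrt r$ and $\|N\|_F\le\eta$, Algorithm 1 applied to (1) satisfies $\|\hat M-M\|_F\le C\eta$.*

The entries of $UV^T$ have size about $\sqrt r$. Part (b) therefore allows biases that leave only a small constant fraction of the entries visible.

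We deduce Theorem 4 from an intermediate result. Put $\bar u_i=u_i/\|u_i\|$. For a nonempty open interval $\mathcal I$, define
$$\Omega_{\mathcal I}=\{(i,j):\langle\bar u_i,v_j\rangle\in\mathcal I\}.$$

**Theorem 5.** *For every $\mathcal I$, there are constants $\kappa,\gamma,\lambda,c,C$ such that (A1)–(A3) hold for $\Omega_{\mathcal I}$ with high probability when $C\log n\le r\le c\sqrt n$. If $\mathcal I=(0,\infty)$, it suffices that $C\le r\le c\sqrt n$.*

Lemmas 6, 7 and 8 verify the three conditions in order. They use the following standard estimate. Let $r\le\sqrt n$, and let $(t_l,a_l)$, $l\in[n]$, be independent pairs with $|t_l|\le B$. Suppose that $a_l$ is standard Gaussian in $\mathbb R^r$, possibly with a coordinate $1$ appended. Then, with probability at least $1-2e^{-\sqrt n}$,
$$\Big\|\frac1n\sum_l\big(t_la_la_l^T-\mathbb E\,t_la_la_l^T\big)\Big\|\le CBn^{-1/4}. \tag{7}$$
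Indeed, $t_l\langle h,a_l\rangle^2$ has sub-exponential norm $O(B)$ for each unit vector $h$. Bernstein's inequality and a union bound over a $1/4$-net of at most $9^{r+1}$ points give (7).

In particular, with $a_i=(u_i,1)$, we may assume that
$$\tfrac12I\preceq\frac1n\sum_ia_ia_i^T\preceq2I,\qquad \tfrac12I\preceq\frac1nV^TV\preceq2I. \tag{8}$$

**Lemma 6.** *There is an absolute constant $\kappa$ such that (A1) holds with high probability for $r\le\sqrt n$.*

The proof is in Appendix A.1.

**Lemma 7.** *In the ranges of Theorem 5, condition (A2) holds with high probability for some $\gamma>0$ depending only on $\mathcal I$.*

*Proof.* Condition on $V$. We first find $p=p(\mathcal I)>0$ such that $\mathbb P(\langle\bar u_i,v_j\rangle\in\mathcal I)\ge p$ for every $j$. For $\mathcal I=(0,\infty)$, take $p=1/2$.

Otherwise $r\ge C\log n$, so all $\|v_j\|/\sqrt r$ lie in $[1/2,2]$ with high probability. The distribution function of $\sqrt r\,(\bar u_i)_1$ converges uniformly to that of $g\sim\mathcal N(0,1)$. We may thus take $p=\frac12\min_{s\in[1/2,2]}\mathbb P(sg\in\mathcal I)$.

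For a unit vector $h=(h',h_0)$, the variable $\langle h,a_i\rangle$ has law $\mathcal N(h_0,\|h'\|^2)$. Its density on $[-1/3,1/3]$ is at most $1$. This is immediate if $\|h'\|^2\ge1/2$. Otherwise $|h_0|>1/\sqrt2$, and a Gaussian density at distance $x$ from its mean is at most $1/(x\sqrt{2\pi e})$. It follows that $\mathbb P(|\langle h,a_i\rangle|\le p/4)\le p/2$, and hence
$$\mathbb E\big[\mathbb 1\{(i,j)\in\Omega_{\mathcal I}\}\langle h,a_i\rangle^2\big]\ge p^3/32.$$
By (7), the corresponding averages over $i$ are at least $p^3/64$, simultaneously for all $j$ and $h$. Now (8) gives (A2) with $\gamma=p^3/256$. ∎

**Lemma 8.** *There are $\lambda=\lambda(\mathcal I)\ge1$ and weights $\Lambda$, supported on $\Omega_{\mathcal I}$ and bounded by $\lambda$, such that for $r\le\sqrt n$, with high probability,*
$$\max_i\|R\Phi_iR\|\le C\lambda n^{-1/4},\qquad \frac{d^2}{n^2}\sum_{i,k}\|R\Phi_i\Phi_kR\|^4\le C\lambda^8\Big(\frac1{r^2}+\frac{r^2}n\Big).$$

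*Proof.* **Construction of the weights.** Fix a bounded nonempty open interval $\mathcal J\subseteq\mathcal I$, and let $g\sim\mathcal N(0,1)$. The form $\mathbb E[f_1(g)f_2(g)\mathbb 1_{\mathcal J}(g)]$ is an inner product on polynomials of degree at most $2$. Hence some such polynomial $f_*$ satisfies
$$\mathbb E[f_*(g)\mathbb 1_{\mathcal J}(g)f(g)]=\mathbb Ef(g)\qquad\text{whenever }\deg f\le2.$$
Put $\psi=f_*\mathbb 1_{\mathcal J}$, $\lambda=\sup|\psi|$ and $\phi=\psi-1$. Then $\lambda\ge1$, $|\phi|\le2\lambda$, and $\phi$ is orthogonal to $1,g,g^2$. Define
$$\Lambda_{ij}=\psi(\langle\bar u_i,v_j\rangle).$$
When $\mathcal I\subseteq(0,\infty)$, the identity $\mathbb E[g\psi(g)]=0$ forces $\psi$ to take negative values.

**First bound.** Condition on $U$. By (8), every matrix $D$ satisfies $\|RDR\|\le2\|V^TDV\|/n$. Let $v\sim\mathcal N(0,I_r)$ and $g=\langle\bar u_i,v\rangle$. Since $\mathbb E[vv^T\mid g]$ is quadratic in $g$, we have $\mathbb E[\phi(g)vv^T]=0$. The first bound follows from (7).

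**Second bound.** Put $g'=\langle\bar u_k,v\rangle$ and $\rho=\rho_{ik}=\langle\bar u_i,\bar u_k\rangle$. We claim that
$$\|\mathbb E[\phi(g)\phi(g')vv^T]\|\le C\lambda^2\rho^2. \tag{9}$$
For $|\rho|\ge1/2$, this follows from $|\phi|\le2\lambda$.

For $|\rho|<1/2$ and a unit vector $h$, write $\langle h,v\rangle=sg+s'g'+\zeta$. Here $\zeta$ is centered and independent of $(g,g')$, with $\mathbb E\zeta^2\le1$ and $s^2+s'^2\le2$. Thus $\mathbb E[\phi(g)\phi(g')\langle h,v\rangle^2]$ is a combination, with bounded coefficients, of
$$\mathbb E[\phi(g)\cdot\phi(g')],\quad\mathbb E[g^2\phi(g)\cdot\phi(g')],\quad\mathbb E[\phi(g)\cdot g'^2\phi(g')],\quad\mathbb E[g\phi(g)\cdot g'\phi(g')].$$
In each product, at least one factor has vanishing Hermite coefficients of degrees $0$ and $1$. Mehler's formula states that $\mathbb E[f_1(g)f_2(g')]=\sum_l\rho^l\hat f_1(l)\hat f_2(l)$. It bounds each of the four terms by $C\lambda^2\rho^2$, which proves (9).

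By (7), (9) and a union bound,
$$\|R\Phi_i\Phi_kR\|\le C\lambda^2(\rho_{ik}^2+n^{-1/4})\qquad\text{for all }i,k.$$
By rotation invariance, the variables $\rho_{ik}$ with $i<k$ are pairwise independent. They satisfy $\mathbb E\rho_{ik}^8\le105/r^4$ and $\mathbb E\rho_{ik}^{16}\le C/r^8$. Chebyshev's inequality therefore gives
$$\frac1{n^2}\sum_{i,k}\rho_{ik}^8\le\frac{106}{r^4}+\frac1n$$
with high probability. Summing fourth powers and using $d\le2r$ completes the proof. ∎

*Proof (of Theorem 5).* Take $\kappa,\gamma,\lambda$ from Lemmas 6–8. These fix $\theta$. The bounds in Lemma 8 imply (A3) once $n$ is large, $r$ exceeds a constant, and $r/\sqrt n$ is below a small constant. ∎

*Proof (of Theorem 4).* Choose $\alpha_0<1/8$ small enough for Theorem 2.

For (a), condition (2) holds with $\Omega=\Omega_{(0,\infty)}$ and $\eta=0$. Theorems 2 and 5 give exact recovery for $C\le r\le c\sqrt n$. The finitely many ranks $2\le r<C$ are covered by Theorem 9 below, whose proof is independent of this section.

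For (b), take $\mathcal I=(4\tau,\infty)$. With high probability, $\|u_i\|\ge\sqrt r/2$ for all $i$. On $\Omega_{\mathcal I}$ we then have $\langle u_i,v_j\rangle>2\tau\sqrt r$, so $M_{ij}+N_{ij}>0$. Also $Y=M+N$ on $O\setminus\operatorname{supp}S$. Thus (2) holds, and Theorems 2 and 5 apply. ∎

**Remarks:** Since $\mathcal I$ may be bounded, the argument also covers saturating activations when $r\ge C\log n$. For example, if $UV^T$ is clipped to $[0,\sqrt r]$, take $\mathcal I=(0,1/2)$ and $O=\{(i,j):0<Y_{ij}<\sqrt r\}$.

## 6 Recovery Guarantees for Gaussian Generators of Fixed Rank

In this section $M=UV^T$, $Y=\sigma(M)+S$ and $\Omega=\{(i,j):M_{ij}>0\}$.

**Theorem 9.**

*(a) Fix $r\ge2$ and $\alpha<1/8$. There is an algorithm using $n^{O_{r,\alpha}(1)}$ exact arithmetic operations that, with high probability, recovers $M$ for every $\alpha$-sparse $S$.*

*(b) Fix $\alpha>1/8$, and let $1\le r\le n$. For any estimator, the probability that it recovers $M$ for every $\alpha$-sparse $S$ is at most $1/2+o(1)$.*

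We prove (a) by propagating known factors through the observed entries, as in [18], and by trying all small samples, as in [19]. The main point is that propagation survives the deletion of almost half of the positive entries in each row and column.

View $\Gamma\subseteq[n]^2$ as a bipartite graph on rows and columns. A *seed* $\mathcal A_0$ consists of $r$ rows and $r$ columns that span a complete subgraph. Obtain $\mathcal A_{t+1}$ by adding to $\mathcal A_t$ every vertex with at least $r$ neighbors in $\mathcal A_t$.

**Lemma 10.** *Fix $r\ge2$ and $\varepsilon\in(0,1/4)$. There is a constant $T$ such that, with high probability, every $\Gamma\subseteq\Omega$ of minimum degree at least $(1/4+\varepsilon)n$ has a seed for which $\mathcal A_T$ contains all vertices.*

*Proof.* The uniform law of large numbers for classes of bounded VC dimension gives the following facts with high probability, uniformly over unit vectors $u,u'$.

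- The fraction of $j$ with $\langle u,v_j\rangle>0$ is $1/2+o(1)$.
- The fraction of $j$ for which exactly one of $\langle u,v_j\rangle$ and $\langle u',v_j\rangle$ is positive is $\angle(u,u')/\pi+o(1)$.
- At least $\mu n$ of the vectors $\bar u_i$ lie within angle $\varepsilon/2$ of $u$, for a constant $0<\mu\le\min(5^{-r},\varepsilon)$.

Every row has degree at least $n/4$. By averaging, some $r$ columns have at least $5^{-r}n$ common neighbors. Use these columns and $r$ of their common neighbors as the seed. Then $\mathcal A_1$ contains at least $\mu n$ rows.

Put $\delta=\varepsilon\mu/8$. Some $t$ with $1\le t\le\lceil2/\delta\rceil$ satisfies $|\mathcal A_{t+1}\setminus\mathcal A_t|\le\delta n$. Let $I$ and $J$ be the rows and columns of $\mathcal A_t$. At most $\delta n^2+2rn\le2\delta n^2$ edges join $\mathcal A_t$ to its complement. Call a row *exceptional* if it meets more than $\varepsilon n/2$ of these edges. There are at most $\mu n/2$ exceptional rows.

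Define $h(u)=|\{j\in J:\langle u,v_j\rangle>0\}|/n$. A nonexceptional row has at least $(1/4+\varepsilon/2)n$ neighbors on its own side of the cut. For such a row,
$$h(\bar u_i)\ge\tfrac14+\tfrac\varepsilon2\quad\text{if }i\in I,\qquad h(\bar u_i)\le\tfrac14-\tfrac\varepsilon2+o(1)\quad\text{if }i\notin I.$$

There is a nonexceptional row in $I$. Suppose that there is also one outside $I$. Since $r\ge2$, their directions are joined by an arc on the sphere. Because $|h(u)-h(u')|\le\angle(u,u')/\pi+o(1)$, this arc contains a point $u_*$ with $|h(u_*)-1/4|\le\varepsilon/8$. Every row within angle $\varepsilon/2$ of $u_*$ then has $|h(\bar u_i)-1/4|<\varepsilon/3$, and so is exceptional. There are at least $\mu n$ such rows, a contradiction.

Thus $I$ misses at most $\varepsilon n$ rows. All columns belong to $\mathcal A_{t+1}$, and all rows belong to $\mathcal A_{t+2}$. ∎

*Proof (of Theorem 9).* For (a), put $\varepsilon=1/8-\alpha$. Almost surely, any $r$ rows of $U$, and any $r$ rows of $V$, are linearly independent.

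**Uniqueness.** Suppose that $M'=U'V'^T$ has factors with $r$ columns and that $Y-\sigma(M')$ is $\alpha$-sparse. The graph $\{(i,j)\in\Omega:M'_{ij}=M_{ij}\}$ has minimum degree at least $(1/2-2\alpha-o(1))n\ge(1/4+\varepsilon)n$. Take the seed given by Lemma 10.

The seed block of $M$ is invertible. After a change of basis, $(U',V')$ therefore agrees with $(U,V)$ on the seed. The vector of each added vertex is determined by $r$ independent linear equations involving earlier vertices. By induction, $M'=M$. It now suffices to compute a polynomial-size list of matrices of rank at most $r$ that contains $M$, and to test each one.

**A decoding rule.** Let $\Gamma_0=\Omega\setminus\operatorname{supp}S$. Its minimum degree is at least $3n/8$. Take a seed of $\Gamma_0$ from Lemma 10, and use the basis in which the seed rows are the standard basis vectors. The vectors of the seed columns can then be read from $Y$.

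Suppose we have estimates $\tilde v_j$ for $j$ in a set $J$. To decode row $i$, consider the equations $\langle u,\tilde v_j\rangle=Y_{ij}$ with $j\in J$ and $Y_{ij}>0$. Solve every nonsingular subsystem of $r$ equations, and keep a solution satisfying the most equations. If there is none, keep an arbitrary vector.

Call $j$ *good* if $(i,j)\in\Gamma_0$ and $\tilde v_j$ is correct. Call it *bad* if $S_{ij}\ne0$ or $\tilde v_j$ is incorrect. A wrong vector satisfies at most $r-1$ good equations. The rule is therefore correct whenever good indices outnumber bad ones by at least $r$. Columns are decoded in the same way.

**The list.** Let $J$ be a uniformly random set of $s$ columns, where $s\ge7r$ is a large constant. By Hoeffding's inequality, each row has, with probability at least $0.99$, at least $0.3s$ neighbors of $\Gamma_0$ in $J$ and at most $0.15s$ outliers in $J$. Hence, for some $J$, the correct vectors on $J$ decode at least $99\%$ of the rows.

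Next decode every column using all rows. Each column has at least $(3/8-0.01)n$ good indices and at most $(1/8+0.01)n$ bad ones, so all columns are correct. One more pass makes all rows correct.

By Lemma 10, each vector on $J$ can be computed from the seed along an $r$-ary tree of depth at most $T$. There are only $n^{O_{r,\alpha}(1)}$ choices of the seed, the set $J$ and these labeled trees. Trying all of them gives the required list.

**Converse.** Let $I=\{1,\dots,\lfloor n/2\rfloor\}$ and $t=1+n^{-2}$. Form $M'$ by multiplying $u_i$ by $t$ for $i\in I$ and dividing $v_j$ by $t$ for $j\in I$. The relative entropy between the two laws of the factors is $O(nr\cdot n^{-4})$. Thus the laws of $M$ and $M'$ have total variation distance $o(1)$.

The matrices $\sigma(M)$ and $\sigma(M')$ differ exactly on
$$\Omega\cap\big((I\times I^c)\cup(I^c\times I)\big).$$
Split this set into $K_0$ and $K_1$ according to the parity of $i+j$. Each row and column has $n/4+O(1)$ eligible positions of each parity, and the signs along it are independent and uniform. By Hoeffding's inequality, both sets are $\alpha$-sparse with high probability.

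The matrix that equals $\sigma(M')$ on $K_0$ and $\sigma(M)$ elsewhere is then an admissible observation of both $M$ and $M'$. No estimator succeeds on both. The two success probabilities sum to at most $1+o(1)$ and differ by $o(1)$, which proves (b). ∎

## 7 Computational Limits above Rank $\sqrt n$

We use the following form of the planted sparse vector problem [20]. Fix $\beta=\alpha/2$, and let $\nu=(1-\beta)\delta_0+\beta\,\mathcal N(0,1/\beta)$. The input is a matrix $A\in\mathbb R^{2n\times d}$, where $d=r+1$.

Under the null law $\mathbb P_0$, the entries of $A$ are independent standard Gaussians. Under the planted law $\mathbb P_1$, a unit vector $\omega$ is first drawn uniformly. Given $\omega$, the rows are independent. Each has law $\nu$ along $\omega$ and an independent standard Gaussian component on $\omega^\perp$.

**Theorem 11.** *Let $\alpha>0$ be a sufficiently small constant, and let $r\le cn$. Suppose that a polynomial-time algorithm, with high probability, estimates $UV^T$ from $\sigma(UV^T)+S$ within Frobenius error $n/20$ for every $\alpha$-sparse $S$. Then $\mathbb P_0$ and $\mathbb P_1$ can be distinguished in polynomial time with error probability $o(1)$.*

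*Proof.* Split $A$ into two $n\times d$ matrices $A_1,A_2$, and let $\Pi$ project onto the column space of $A_1$. Run the algorithm on $\sigma(A_1A_2^T)$ to obtain $\hat M$. Form $H$ by keeping the $\lfloor\alpha n\rfloor$ entries of largest magnitude in each column of $A_1A_2^T-\hat M$. Declare "planted" if $\|\Pi H\|_F>\frac12\|H\|_F$.

Under $\mathbb P_0$, apply Gaussian singular value bounds and a union bound. With high probability, every submatrix of $A_1$ with at most $\alpha n$ rows has norm at most $\sqrt d+3\sqrt{\alpha n\log(e/\alpha)}$. The least singular value of $A_1$ is at least $\sqrt n/2$. For small $\alpha$ and $c$, it follows that $\|\Pi z\|\le\|z\|/2$ for every $z$ with at most $\alpha n$ nonzero entries. The test therefore declares "null".

Under $\mathbb P_1$, we have $A_1A_2^T=UV^T+xy^T$, where $U,V$ are independent standard Gaussian matrices, $x=A_1\omega$ and $y=A_2\omega$. With high probability, $xy^T$ is $\alpha$-sparse and $\|xy^T\|_F\ge n/2$. The matrix $\sigma(A_1A_2^T)-\sigma(UV^T)$ is then $\alpha$-sparse, so $\|\hat M-UV^T\|_F\le n/20$.

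Since $H$ is a best approximation with sparse columns, $\|H-xy^T\|_F\le n/10$. As $\Pi x=x$, we obtain $\|\Pi H\|_F\ge\frac23\|H\|_F>0$. The test declares "planted". ∎

The next lemma is a version of the low-degree calculation of Mao and Wein [20]. Its proof is in Appendix A.2.

**Lemma 12.** *If $D=o(r/\sqrt n)$, then every polynomial $f$ of degree at most $D$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$, uniformly in $f$.*

**Remarks:** If the testing problem is hard for $r\ge n^{1/2+\varepsilon}$, for every $\varepsilon>0$, then the exponent $1/2$ in Theorem 4 is optimal. Lemma 12 is evidence for this assumption and does not prove it. Low-degree predictions fail for certain discrete planted vectors [21] and for a different subspace recovery model [22].

## 8 Conclusions

A constant fraction of adversarial outliers can be corrected in the outputs of an unknown Gaussian ReLU layer, in polynomial time and up to rank $c\sqrt n$. For fixed rank, the exact threshold is $1/8$. For growing rank, our constant is small and has not been optimized. We have not determined whether efficient recovery up to $1/8$ remains possible in that regime.

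## Appendix

### A.1 Proof of Lemma 6

We use the following case of the main theorem of [23]. Let $\xi_1,\dots,\xi_n\in\mathbb R^D$ be independent, with $n\ge D$, and let $B\ge1$. Suppose that $\|\langle\xi_i,y\rangle\|_{\psi_1}\le B$ for all unit $y$, and that $\mathbb P(\max_i\|\xi_i\|>B\sqrt D)\le e^{-\sqrt D}$. Then, with probability at least $1-2e^{-c\sqrt D}$,
$$\Big\|\frac1n\sum_i(\xi_i\xi_i^T-\mathbb E\xi_i\xi_i^T)\Big\|\le CB^2\sqrt{D/n}.$$

Extend each $u_i$ to a standard Gaussian vector $\tilde u_i\in\mathbb R^s$, where $s=\lfloor\sqrt n\rfloor$. Take $\xi_i=\tilde u_i\tilde u_i^T-I$ and $D=s^2$. A centered Gaussian quadratic form with matrix $H$ has $\psi_1$ norm $O(\|H\|_F)$. Also $\|\xi_i\|_F\le\|\tilde u_i\|^2+\sqrt s\le Cs$, except with probability $e^{-2s}$. The hypotheses therefore hold with an absolute $B$, and with high probability
$$\sum_i(u_i^THu_i-\operatorname{tr}H)^2\le Cn\|H\|_F^2\qquad\text{for all symmetric }H.$$
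Appending a coordinate $1$ adds only a linear term, which (8) controls. Thus, for $a_i=(u_i,1)$,
$$\sum_i(a_i^THa_i-\operatorname{tr}H)^2\le Cn\|H\|_F^2\qquad\text{for all symmetric }H. \tag{10}$$

Let $\Sigma=\frac1n\sum_ia_ia_i^T$ and $x_i=(n\Sigma)^{-1/2}a_i$, so that $P_{ik}=\langle x_i,x_k\rangle$. Let $q$ be the diagonal of $P$. Taking $H=I$ in (10) and using (8) gives $\|q\|^2\le Cd^2/n$.

The matrix $G=P\circ P-qq^T/d$ is the Gram matrix of the traceless parts of the matrices $x_ix_i^T$. Hence $G\succeq0$, and
$$\|G\|=\sup\Big\{\sum_i(x_i^THx_i)^2:\ H=H^T,\ \operatorname{tr}H=0,\ \|H\|_F\le1\Big\}.$$
For such $H$, put $H'=\Sigma^{-1/2}H\Sigma^{-1/2}$, so $\|H'\|_F\le2$. The numbers $x_i^THx_i=a_i^TH'a_i/n$ sum to $\operatorname{tr}H=0$. Subtracting the constant $\operatorname{tr}H'/n$ can only increase their sum of squares. Therefore (10) gives $\|G\|\le C/n$.

Finally, $\operatorname{tr}G\le\|q\|^2$, so
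$$\|P\circ P\|_F\le\sqrt{\|G\|\operatorname{tr}G}+\|q\|^2/d\le Cd/n.$$
This proves (3) for $P$. The same argument with $a_i=v_i$, and with $r$ in place of $d$, proves it for $R$. ∎

### A.2 Proof of Lemma 12

Let $h_l$ be the orthonormal Hermite polynomials, and put $\hat\nu_l=\mathbb E_\nu h_l$. The odd coefficients and $\hat\nu_2$ vanish. For $g\sim\mathcal N(0,1)$,
$$\mathbb Eh_{2l}(sg)=\frac{(2l-1)!!}{\sqrt{(2l)!}}(s^2-1)^l.$$
The prefactor is at most $1$, so $|\hat\nu_{2l}|\le\beta^{-l}$.

Let $a_i$ denote the rows of $A$. Given $\omega$, the planted expectation of a polynomial of degree at most $D$ is its $\mathbb P_0$ inner product with
$$\sum_{l_1+\dots+l_{2n}\le D}\ \prod_i\hat\nu_{l_i}h_{l_i}(\langle\omega,a_i\rangle).$$
Average over $\omega$, remove the constant term, and apply Cauchy–Schwarz and Mehler's formula. With $\omega'$ an independent copy of $\omega$, this gives
$$\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}\le\sum_{2\le t\le D/2}\mathbb E\langle\omega,\omega'\rangle^{2t}\sum_{l_1+\dots+l_{2n}=t}\ \prod_i\hat\nu_{2l_i}^2.$$

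In a nonzero product, each $l_i$ is either $0$ or at least $2$. There are at most $2^t(2n)^{t/2}$ such tuples, and each product is at most $\beta^{-2t}$. Also $\mathbb E\langle\omega,\omega'\rangle^{2t}\le(2t-1)!!/d^t\le(D/d)^t$. The right side is therefore at most
$$\sum_{t\ge2}\Big(\frac{2D\sqrt{2n}}{\beta^2d}\Big)^t=o(1).\qquad∎$$
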